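# Exceptional dither frequencies of extremum seeking control schemes under a fixed disturbance

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many dither frequencies a single disturbance can spoil in an extremum seeking scheme whose oscillatory inputs have frequency $\omega$ and amplitude $\sqrt\omega$. The vector fields are smooth, and the dither signals are periodic, zero-mean and of bounded variation. The disturbance is only assumed to be measurable, locally bounded and independent of $\omega$. We prove that the Lie bracket approximation holds on compact time intervals as $\omega\to\infty$ outside a set $E$ with $\int_E \mathrm d\omega/(\omega\log\omega)<\infty$. For the scheme of Suttner and Dashkovskiy with complete, commuting control vector fields, one can achieve $\int_E\mathrm d\omega/\omega<\infty$. Neither weight can be multiplied by a factor tending to infinity, even for scalar plants and arbitrarily small continuous disturbances. If the averaged system is uniformly globally asymptotically stable and the disturbance is bounded and square integrable, then semi-global practical stability holds along the non-exceptional frequencies. Without square integrability, it can fail at all large frequencies.

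## 1 Introduction

Many extremum seeking schemes excite a control system with periodic signals of frequency $\omega$ and amplitude $\sqrt\omega$. As $\omega\to\infty$, the trajectories approach those of a Lie bracket system that climbs the objective function [5, 8, 15]. The price is that measurement errors are also multiplied by $\sqrt\omega$. Suttner and Dashkovskiy [18] observe that a resonating error can then destroy stability. They remove the amplification by keeping the gain of the measured signal fixed, and obtain estimates in the spirit of input-to-state stability (ISS) for general $L_\infty$-disturbances. The harmful disturbances in their simulations are tuned to the dither frequency.

Results that retain the amplitude $\sqrt\omega$ restrict the disturbance. The averaging theorem in [5] requires vector fields that are differentiable in time, and [16] requires disturbances with bounded derivative. In [19], a small discontinuous part is allowed. ISS-like estimates are developed in [9], and hybrid dynamics are treated in [1]. Some restriction is unavoidable in any statement about *all* large $\omega$: we show below that such a statement fails even for arbitrarily small continuous disturbances.

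We therefore fix an arbitrary disturbance first and ask at how many frequencies the approximation can fail. Plancherel's theorem suggests an answer. The correlation of a disturbance with $\sin(\omega t)$ on a bounded interval is square integrable in $\omega$. After multiplication by $\sqrt\omega$, it is still square integrable with respect to the infinite measure $\mathrm d\omega/\omega$.

This guess is correct for the scheme in [18] when the control vector fields are complete and commute (Theorem 3). It is false in general, for instance for the bounded scheme of [15] on a scalar integrator. The right general measure is $\mathrm d\omega/(\omega\log\omega)$, which is barely infinite (Theorems 1 and 2). Thus the Lie bracket approximation survives every fixed disturbance, on compact time intervals, at most frequencies. For a two-input version of the scheme in [18], the commutativity assumed there is exactly what separates the two measures (Corollary 3). To our knowledge, the question has not been considered before.

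The tools come from other fields. We use the Carleson–Hunt theorem [2, 7], the transformation of Doss and Sussmann [4, 17], and a rough path estimate in the style of Lyons and Davie [3, 11]. Our dyadic bound for iterated integrals, which loses one logarithm, adapts arguments of Lewko and Lewko [10] and Lyons and Yang [12] for Fourier series. Muscalu, Tao and Thiele [13] found that a chirp produces such a logarithm in a bilinear Fourier integral, and our counterexamples transfer their idea to nonlinear closed loops. Carleson-type bounds for differential equations with a spectral parameter are discussed in [14]. Finally, it is known in stochastic approximation that random probing defeats arbitrary noise independent of it [6]. There a fresh random perturbation is drawn at each step, whereas here the dither is periodic and only its frequency is selected.

Sections 2 and 3 fix the terminology. Section 4 treats general oscillatory systems, Section 5 treats the scheme of [18], and Section 6 contains examples. The longer proofs are in the Appendix.

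## 2 Notation and Definitions

An index that appears once as a superscript and once as a subscript is summed. We write $|\xi|_K$ for the distance from $\xi$ to a nonempty compact set $K$. The comparison classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. The set $L_\infty^p$ consists of the measurable, locally essentially bounded maps $d\colon\mathbb R\to\mathbb R^p$. The essential supremum norm is $\|d\|$ and the $L^2$-norm is $\|d\|_2$. Smooth means $C^\infty$, the derivative with respect to the state is $D$, and $[X,Y]=DY\,X-DX\,Y$.

A *dither signal* is a real, $2\pi$-periodic, zero-mean function $u$ of bounded variation on a period. Its Fourier coefficients satisfy $\hat u_k=O(1/|k|)$. The corresponding capital letter $U$ denotes its zero-mean antiderivative, and a line over a product of such signals denotes the mean over a period. Note that $\overline{U^iu^j}=-\overline{U^ju^i}$.

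For a separable Hilbert space $H$ and $f\in L^2(\mathbb R;H)$, let
$$\mathcal Cf(\omega):=\sup_J\Big\|\int_J \mathrm e^{\mathrm i\omega t}f(t)\,\mathrm dt\Big\|_H,$$
where $J$ runs over the bounded intervals. The Carleson–Hunt theorem [2, 7] gives an absolute constant $c$ with
$$\int_{\mathbb R}\mathcal Cf(\omega)^2\,\mathrm d\omega\le c\,\|f\|_2^2. \tag{1}$$
This real-line version is contained in [14, Theorem 1.2] for scalar $f$. Summing over an orthonormal basis extends it to $H$.

Expanding a dither signal $u$ in its Fourier series and using $\sum_{k\ne0}|k|^{-3/2}<\infty$, we obtain for scalar $f$
$$\int_0^\infty\sup_J\Big|\int_Ju(\omega t)f(t)\,\mathrm dt\Big|^2\mathrm d\omega\le c_u\|f\|_2^2. \tag{2}$$

## 3 Approximation notions

Let $u^1,\dots,u^l$ be dither signals and let $b_0,\dots,b_l\colon\mathbb R^n\times\mathbb R^p\to\mathbb R^n$ be smooth. For $d\in L_\infty^p$, we compare
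$$\dot\xi=b_0(\xi,d(t))+\sqrt\omega\,u^i(\omega t)\,b_i(\xi,d(t)) \tag{3}$$
with its *Lie bracket system*
$$\dot{\bar\xi}=\bar b(\bar\xi,d(t)),\qquad \bar b:=b_0+\tfrac12\overline{U^iu^j}\,[b_i,b_j]=b_0-\overline{U^iu^j}\,Db_i\,b_j. \tag{4}$$
Systems on a closed submanifold of $\mathbb R^n$ are included by extending their vector fields.

**Definition 1.** A measurable set $E\subset[2,\infty)$ is an *exceptional set* for $d$ if, for every compact set $C$ of states, every bounded $\mathcal T\subset\mathbb R$ and all $\delta,\Delta>0$, there is $\omega_0$ with the following property. If $\omega\ge\omega_0$, $\omega\notin E$, $t_0\in\mathcal T$, and $\bar\xi\colon[t_0,t_0+\Delta]\to C$ solves (4), then the solution of (3) with $\xi(t_0)=\bar\xi(t_0)$ satisfies
$$|\xi(t)-\bar\xi(t)|\le\delta\qquad\forall t\in[t_0,t_0+\Delta].$$
We call $E$ *uniform* if $\mathcal T=\mathbb R$ is allowed.

Classical averaging theorems give conditions under which $E=\emptyset$ is possible. We measure exceptional sets by
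$$\mu_1(E):=\int_E\frac{\mathrm d\omega}{\omega},\qquad\mu_2(E):=\int_E\frac{\mathrm d\omega}{\omega\log\omega}.$$
Both measures give $[2,\infty)$ infinite mass.

**Remark 1.** For $2\le W_0\le W$, the Lebesgue measure of $E\cap[2,W]$ is at most $W_0+W\mu_1(E\cap[W_0,\infty))$. So, if $\mu_1(E)<\infty$, a frequency drawn uniformly from $[2,W]$ avoids $E$ with probability tending to one as $W\to\infty$. If $\mu_2(E)<\infty$, the same holds when $\log\omega$ is drawn uniformly from $[\log2,\log W]$. Neither rule requires knowledge of the disturbance.

## 4 Lie Bracket Approximations under Measurable Disturbances

The first result needs no regularity in time and no structural assumption on the vector fields.

**Theorem 1.** *Every $d\in L_\infty^p$ has an exceptional set $E$ with $\mu_2(E)<\infty$. If $\|d\|+\|d\|_2<\infty$, then $E$ can be chosen uniform.*

**Corollary 1.** *Let $\|d\|+\|d\|_2<\infty$ and let $E$ be a uniform exceptional set. Suppose that, for some compact $K$ and $\beta\in\mathcal{KL}$, all solutions of (4) satisfy $|\bar\xi(t)|_K\le\beta(|\bar\xi(t_0)|_K,t-t_0)$ for all $t\ge t_0$. Then, for all $\rho,\nu>0$ and all sufficiently large $\omega\notin E$, every solution of (3) with $|\xi(t_0)|_K\le\rho$ satisfies*
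$$|\xi(t)|_K\le\beta(|\xi(t_0)|_K,t-t_0)+\nu\qquad\forall t\ge t_0.$$

For lower bounds, we take a scalar disturbance and a single harmonic:
$$\dot\xi=b_0(\xi,d)+\sqrt\omega\cos(\omega t)\,b_1(\xi,d)+\sqrt\omega\sin(\omega t)\,b_2(\xi,d). \tag{5}$$
To first order, the disturbance enters the oscillatory terms through the vector fields $A_i:=\partial_db_i(\cdot,0)$, $i=1,2$.

**Definition 2.** A *band* is an interval $[\omega,\omega+\ell]\subset[2,\infty)$ with $\omega^{3/4}\le\ell\le\omega$. A *band set* is the union of a sequence of non-overlapping bands.

**Theorem 2.** *Let $\iota\in\{1,2\}$, let $B$ be a band set with $\mu_\iota(B)<\infty$, and let $\Delta,e>0$. Then there is a continuous $d$, supported in $[0,\Delta]$ and with $\|d\|\le e$, that has the following property.*

*Consider any system (5). Let $A\in\{A_1,A_2\}$ if $\iota=1$, and let $A=[A_1,A_2]$ if $\iota=2$. Let $S$ be a closed ball on which $\langle\mathbf n,A\rangle>0$ for some unit vector $\mathbf n$. Then, for all sufficiently large $\omega\in B$, no solution of (5) stays in $S$ throughout $[0,\Delta]$.*

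**Corollary 2.** *Let $\iota$ and $A$ be as in Theorem 2, with $A\not\equiv0$. Let $e>0$, and let $g$ be positive and continuous with $g(\omega)\to\infty$ as $\omega\to\infty$. Then there is a continuous, compactly supported $d$ with $\|d\|\le e$ all of whose exceptional sets satisfy $\int_Eg\,\mathrm d\mu_\iota=\infty$.*

*Proof.* Choose a ball $S$ as in Theorem 2, centered at a point where $A\neq0$. Choose $\Delta$ so small that, whenever $\|d\|\le e$, the solution of (4) from the center stays within half the radius during $[0,\Delta]$.

Far out, bands of minimal length have arbitrarily small measure, and consecutive ones cover a half-line. We can therefore choose disjoint finite unions of bands $B^1,B^2,\dots$ with $g\ge k$ on $B^k$ and $k^{-2}\le\mu_\iota(B^k)\le2k^{-2}$. Apply Theorem 2 to their union $B$. Every exceptional set for the resulting $d$ contains all large elements of $B$, and $\sum_k k\cdot k^{-2}=\infty$. ∎

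**Remark 2.** The band set $\bigcup_k[2^{k^3},2^{k^3+k}]$ has finite $\mu_2$-measure and upper density one. Hence, if $[A_1,A_2]\not\equiv0$, the first rule in Remark 1 can fail with probability tending to one along a sequence of values of $W$. The second rule always works.

**Remark 3.** The disturbance in Theorem 2 consists of one chirp per band. The condition $\mu_\iota(B)<\infty$ serves only to fit the chirps into $[0,\Delta]$. Take instead $\iota=1$, use all octaves as bands, and place the chirps one after another on $[0,\infty)$. The same proof gives a continuous $d$ with $\|d\|\le e$ and $d(t)\to0$ such that, for *all* large $\omega$, no solution stays in $S$ on $[0,\infty)$. Section 6.1 uses this to show that square integrability cannot be dropped from our stability results.

## 5 Extremum Seeking Control

Let $\mathsf X$ be a closed submanifold of a Euclidean space, with smooth vector fields $F_0,\dots,F_m$ and a smooth objective function $\psi$. Let $u^i,v^j$ be dither signals and let $a,h>0$. The closed loop studied in [18] is
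$$\begin{aligned}\dot x&=F_0(x)+\big(a\omega\,u^i(\omega t)+d_{\mathrm u}^i\big)F_i(x)+\tfrac1a\,v^j(\omega t)\big(\psi(x)+d_{\mathrm y}-\eta\big)F_j(x),\\ \dot\eta&=h\,\big(\psi(x)+d_{\mathrm y}-\eta\big),\end{aligned} \tag{6}$$
with input and output disturbances $d=(d_{\mathrm u},d_{\mathrm y})\in L_\infty^{m+1}$. In [18], $a$ is fixed. The choice $a=1/\sqrt\omega$ gives the scheme of [5] and has the form (3).

For $\xi=(x,\eta)\in\mathsf M:=\mathsf X\times\mathbb R$, put
$$X_i:=(F_i,0),\qquad Y_j:=(\psi-\eta)X_j,\qquad b_0:=\big(F_0+d_{\mathrm u}^iF_i,\ h(\psi+d_{\mathrm y}-\eta)\big).$$
Then (6) reads
$$\dot\xi=b_0+a\omega\,u^i(\omega t)X_i+\tfrac1a\,v^j(\omega t)(Y_j+d_{\mathrm y}X_j). \tag{7}$$

**Assumption 1.** The vector fields $F_1,\dots,F_m$ are complete, and $[F_i,F_j]=0$ for $1\le i,j\le m$.

Under this assumption, which is taken from [18], we compare (7) with
$$\dot{\bar\xi}=b_0+\overline{U^iv^j}\,[X_i,Y_j]+\frac{1}{2a^2\omega}\,\overline{V^jv^k}\,[Y_j+d_{\mathrm y}X_j,\,Y_k+d_{\mathrm y}X_k]. \tag{8}$$
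For $a=1/\sqrt\omega$, this is the Lie bracket system (4).

For an interval $I$, bounded or not, define the *resonance index*
$$\mathcal R_I(\omega):=\max_{\mathrm p}\ \sup_{J\subset I}\Big|\int_J\mathrm p(\omega t)\,d_{\mathrm y}(t)\,\mathrm dt\Big|,$$
where $\mathrm p$ runs over the dither signals $v^j$ and $V^jv^k-\overline{V^jv^k}$. By (2), there is a constant $c_v$ depending only on $v$ such that
$$\int_0^\infty\mathcal R_I(\omega)^2\,\mathrm d\omega\le c_v\int_Id_{\mathrm y}(t)^2\,\mathrm dt. \tag{9}$$
Commutativity makes this one number sufficient to control the approximation.

**Proposition 1.** *Suppose that Assumption 1 holds. For every compact $C\subset\mathsf M$ and all $\delta,\Delta,e>0$, there is $\lambda>0$ with the following property. Suppose that $|d|\le e$ almost everywhere on an interval $I$, and that*
$$1/\sqrt\omega\le a\le\lambda,\qquad\mathcal R_I(\omega)\le\lambda a.$$
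*Let $[t_0,t_1]\subset I$ have length at most $\Delta$, and let $\bar\xi\colon[t_0,t_1]\to C$ solve (8). Then the solution of (7) with $\xi(t_0)=\bar\xi(t_0)$ satisfies $|\xi-\bar\xi|\le\delta$ on $[t_0,t_1]$.*

**Assumption 2.** $\overline{V^jv^k}=0$ for all $j,k$.

This holds for $m=1$, and for sinusoids with pairwise distinct frequencies. Under Assumptions 1 and 2, the $x$-component of (8) is
$$\dot{\bar x}=F_0(\bar x)+\overline{U^iv^j}\,(F_i\psi)(\bar x)\,F_j(\bar x)+d_{\mathrm u}^i\,F_i(\bar x). \tag{10}$$
Recall that (10) is ISS with respect to a compact set $K$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that all solutions satisfy $|\bar x(t)|_K\le\beta(|\bar x(0)|_K,t)+\gamma(\|d_{\mathrm u}\|)$ for $t\geq0$.

**Theorem 3.** *Suppose that Assumption 1 holds.*

*(a) Let $a=1/\sqrt\omega$. Then every $d\in L_\infty^{m+1}$ has an exceptional set with $\mu_1(E)<\infty$.*

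*(b) Suppose also that Assumption 2 holds and that (10) is ISS with respect to $K$, with functions $\beta,\gamma$. For all $\rho,\nu,e>0$, there are $a_0,c>0$ with the following property. For every measurable function $a=a(\omega)>0$, every interval $I$ and every $d_{\mathrm y}$ with $\|d_{\mathrm y}\|\le e$, there is a set $E$ of frequencies with*
$$\int_Ea(\omega)^2\,\mathrm d\omega\le c\int_Id_{\mathrm y}(t)^2\,\mathrm dt \tag{11}$$
*such that the solutions of (6) satisfy*
$$|x(t)|_K\le\beta(|x(t_0)|_K,t-t_0)+\gamma(\|d_{\mathrm u}\|)+\nu\qquad\forall t\in I,\ t\ge t_0, \tag{12}$$
*whenever $\omega\notin E$, $1/\sqrt\omega\le a(\omega)\le a_0$, $\|d_{\mathrm u}\|\le e$, $t_0\in I$, $|x(t_0)|_K\le\rho$ and $|\eta(t_0)|\le\rho$.*

**Remark 4.** In [18], the output disturbance enters the ISS gain through $\|d_{\mathrm y}\|/a$, and the estimate holds for all large $\omega$. In (12) it does not appear at all, and its energy limits the set of bad frequencies instead. For fixed $a$, (11) bounds the Lebesgue measure of that set. For $a=1/\sqrt\omega$, it bounds its $\mu_1$-measure. The constants do not depend on $I$ or $d_{\mathrm y}$.

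**Corollary 3.** *Consider (6) with $m=2$, complete $F_1,F_2$, $a=1/\sqrt\omega$, $u=(-\sin,\cos)$ and $v=(\cos,\sin)$. Every disturbance has an exceptional set of finite $\mu_1$-measure if and only if $[F_1,F_2]=0$.*

*Proof.* Sufficiency is Theorem 3(a). For necessity, let $d_{\mathrm u}=0$. Then (7) has the form (5) with $A_i=X_i$, and Corollary 2 applies with $\iota=2$ and $g=\log$. ∎

We do not know whether $\mu_1$ suffices in (6) for non-commuting vector fields driven at pairwise distinct frequencies.

## 6 Examples

### 6.1 Single integrator

Let $\mathsf X=\mathbb R$, $F_0=0$, $F_1=1$, $\psi(x)=-x^2/2$, $u=\cos$ and $v=\sin$. Then (10) is the ISS system $\dot{\bar x}=-\bar x/2+d_{\mathrm u}$, so both parts of Theorem 3 apply.

For $a=1/\sqrt\omega$ and $d_{\mathrm u}=0$, the closed loop has the form (5) with the constant vector field $A_2=X_1$. By Corollary 2, the measure $\mu_1$ in Theorem 3(a) is optimal.

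Moreover, every ball $S$ is admissible in Theorem 2. If (12) held on $[0,\infty)$, then $(x,\eta)$ would stay in a ball independent of $\omega$. So the disturbance of Remark 3 violates (12) on $[0,\infty)$ for all large $\omega$.

### 6.2 Unicycle

The source seeking unicycle of [18] has $m=1$ and satisfies Assumption 1. For $a=1/\sqrt\omega$, Figure 4(d) of [18] shows an escape caused by a disturbance that contains the factor $\sin(\omega t)$. By Theorem 3(a) and Remark 1, a disturbance that is not retuned with $\omega$ leaves the approximation on compact time intervals intact outside a set of frequencies of density zero.

### 6.3 Bounded extremum seeking

With a measurement error $d$, the scheme of [15] on $\mathbb R^m$ takes the form
$$\dot x^i=\sqrt{\varpi^i\omega}\,\cos\big(\varpi^i\omega t-\psi(x)-d(t)\big),\qquad i=1,\dots,m,$$
with distinct positive integers $\varpi^i$. Expanding the cosine gives a system (3) whose Lie bracket system is $\dot{\bar x}=\frac12\nabla\psi(\bar x)$, regardless of $d$. Theorem 1 therefore recovers the undisturbed gradient flow under every $d\in L_\infty^1$, on compact time intervals and outside a set of finite $\mu_2$-measure.

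For $m=\varpi^1=1$, we have $A_1=-\sin\psi$, $A_2=\cos\psi$ and $[A_1,A_2]=\psi'$. By Corollary 2, the measure $\mu_2$ is optimal for every nonconstant $\psi$. On the same plant, this scheme can thus have much larger exceptional sets than (6).

## A Appendix

The letter $c$ denotes constants that may change from line to line and never depend on $\omega$ or $t_0$. We begin with two standard facts.

**Lemma 1.** *Let $f,\bar f$ be measurable in $t$, bounded by $M$, and $M$-Lipschitz in $x\in C'\subset\mathbb R^n$. Let $J=[t_0,t_1]$ have length at most $\Delta$, and let $0<\lambda\le1$. Suppose that $\bar\xi\colon J\to C'$ solves $\dot{\bar\xi}=\bar f(t,\bar\xi)$, that $\xi\colon J\to C'$ is continuous, and that*
$$\Big|\xi(t)-\bar\xi(t_0)-\int_{t_0}^tf(s,\xi(s))\,\mathrm ds\Big|\le\lambda,\qquad\Big|\int_{J'}(f-\bar f)(s,x)\,\mathrm ds\Big|\le\lambda$$
*for all $t\in J$, all intervals $J'\subset J$ and all $x\in C'$. Then $|\xi-\bar\xi|\le c\sqrt\lambda$ on $J$, where $c$ depends only on $M$ and $\Delta$.*

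*Proof.* Freezing $\bar\xi$ on subintervals of length $\sqrt\lambda$ gives
$$\Big|\int_{t_0}^t(f-\bar f)(s,\bar\xi(s))\,\mathrm ds\Big|\le(1+\Delta/\sqrt\lambda)\lambda+2M^2\Delta\sqrt\lambda.$$
Now apply Gronwall's inequality. ∎

**Lemma 2.** *Let $\varepsilon_1,\varepsilon_2,\dots\ge0$ be $\mu_\iota$-integrable. Then there is $E$ with $\mu_\iota(E)\le1$ such that each $\varepsilon_k(\omega)$ tends to zero as $\omega\to\infty$ outside $E$.*

*Proof.* Choose $c_k>0$ such that $\varepsilon:=\sum_k c_k\varepsilon_k$ is integrable, and choose $\omega_j$ with $\int_{\omega_j}^\infty\varepsilon\,\mathrm d\mu_\iota\le4^{-j}$. Take $E:=\bigcup_{j\ge1}\{\omega\ge\omega_j:\varepsilon(\omega)>2^{-j}\}$ and use Markov's inequality. ∎

### A.1 Proof of Theorem 1

Let $H$ be the $L^2$-Sobolev space of vector fields on $\mathbb R^n$ of some order greater than $n/2+2$. Scale its norm so that
$$\|X\|_{C^2}\le\|X\|_H,\qquad\|DX\,Y\|_{C^1}\le\|X\|_H\|Y\|_H.$$
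Let $\mathcal D_L$ be the family of intervals $[k2^{-j},(k+1)2^{-j}]$ with $k\in\mathbb Z$ and $0\le j\le L$. Write $5I$ for the interval concentric with $I$ and five times as long. For $Z\colon\mathbb R\to H$, put $Z_{s,t}:=Z(t)-Z(s)$ and $\operatorname{osc}_JZ:=\sup_{s,t\in J}\|Z_{s,t}\|_H$.

**Lemma 3.** *For every $M>0$, there are $\varepsilon_0,c>0$ with the following property. Let $Z\in C^1(\mathbb R;H)$ satisfy $\|\dot Z\|_H\le\Gamma$, and suppose that, for some $L\in\mathbb N$,*
$$\varepsilon:=\Gamma^22^{-L}+\sum_{I\in\mathcal D_L}(\operatorname{osc}_{5I}Z)^2\le\varepsilon_0. \tag{A1}$$
*If $y$ is absolutely continuous and $|\dot y(t)-\dot Z(t)(y(t))|\le M$ almost everywhere on a compact interval $J$ of length at most one, then*
$$\Big|\int_J\dot Z(t)(y(t))\,\mathrm dt\Big|\le c\sqrt\varepsilon.$$

*Proof.* We may assume that $0<\varepsilon\le1$. For $s<t$ in $J$, define
$$q(s,t):=2\Gamma^22^{-L}(t-s)+\sum_{I\in\mathcal D_L,\ I\subset[s,t]}(\operatorname{osc}_{5I}Z)^2,\qquad\mathbb Z_{s,t}:=\int_s^tD\dot Z(\tau)\,Z_{s,\tau}\,\mathrm d\tau.$$
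The function $q$ is superadditive and at most $2\varepsilon$. For $s<\tau<t$, we have
$$\mathbb Z_{s,t}=\mathbb Z_{s,\tau}+\mathbb Z_{\tau,t}+DZ_{\tau,t}\,Z_{s,\tau}. \tag{A2}$$

We claim that
$$\|Z_{s,t}\|_H^2\le q(s,t),\qquad\|\mathbb Z_{s,t}\|_{C^1}\le q(s,t). \tag{A3}$$
We use induction on the number of members of $\mathcal D_L$ contained in $[s,t]$. If there are none, then $t-s<2^{1-L}$, and both left-hand sides are at most $\Gamma^2(t-s)^2\le q(s,t)$.

Otherwise, let $I$ be a longest such member. Then $[s,t]\subset5I$, because among three consecutive dyadic intervals of equal length, two form a longer one. This gives the first bound. Let $\tau$ be the midpoint of $I$. Neither $[s,\tau]$ nor $[\tau,t]$ contains $I$, so (A2) and the induction hypothesis give
$$\|\mathbb Z_{s,t}\|_{C^1}\le q(s,\tau)+q(\tau,t)+(\operatorname{osc}_{5I}Z)^2\le q(s,t).$$
This proves (A3).

Now put $w(s,t):=q(s,t)/\varepsilon+(t-s)$, which is superadditive and at most $3$. Write $y_s:=y(s)$ and
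$$R_{s,t}:=\int_s^t\dot Z(\tau)(y_\tau)\,\mathrm d\tau-Z_{s,t}(y_s)-\mathbb Z_{s,t}(y_s).$$
Since $y$ is Lipschitz, $R_{s,t}=O((t-s)^2)$. Hence $R_*:=\sup_{s<t}|R_{s,t}|/w(s,t)^{3/2}$ is finite. By (A2),
$$R_{s,t}-R_{s,\tau}-R_{\tau,t}=\big[Z_{\tau,t}(y_\tau)-Z_{\tau,t}(y_s)-DZ_{\tau,t}(y_s)Z_{s,\tau}(y_s)\big]+\big[\mathbb Z_{\tau,t}(y_\tau)-\mathbb Z_{\tau,t}(y_s)\big].$$
With $w=w(s,t)$, the definition of $R_{s,\tau}$ and (A3) give
$$|Z_{s,\tau}(y_s)|\le\sqrt{\varepsilon w},\qquad|y_\tau-y_s-Z_{s,\tau}(y_s)|\le c(1+R_*)w.$$
In the first bracket, replace $y_\tau$ by $y_s+Z_{s,\tau}(y_s)$ and apply Taylor's formula. In the second, use the Lipschitz bound in (A3). This yields
$$|R_{s,t}-R_{s,\tau}-R_{\tau,t}|\le c\sqrt\varepsilon\,(1+R_*)\,w(s,t)^{3/2}. \tag{A4}$$

A partition of $[s,t]$ with $k\geq1$ interior points has an interior point $t_i$ with $w(t_{i-1},t_{i+1})\le2w(s,t)/k$. Start from a partition so fine that $\sum_iR_{t_i,t_{i+1}}$ is arbitrarily small, and remove such points one at a time. By (A4) and $\sum_k k^{-3/2}<\infty$, we obtain $R_*\le c\sqrt\varepsilon\,(1+R_*)$. For small $\varepsilon_0$, this gives $R_*\le2c\sqrt\varepsilon$. Together with (A3), this proves the lemma. ∎

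**Splitting the input.** Assume for now that $\|d\|+\|d\|_2<\infty$, and fix a compact set $C$. Multiply the $b_i$ by a smooth, compactly supported function of $\xi$ that equals one on the $1$-neighborhood of $C$. For $\delta<1$, it suffices to treat this modified system. Put
$$b_i^t:=b_i(\cdot,d(t))\in H,\qquad f_i(t):=b_i^t-b_i(\cdot,0),\qquad g(t):=u^i(\omega t)\,b_i^t.$$
Since $d\mapsto b_i(\cdot,d)\in H$ is locally Lipschitz, each $f_i$ is bounded and belongs to $L^2(\mathbb R;H)$.

Fix a real Schwartz function $\chi$ with $\int\chi=1$ whose Fourier transform is supported in $[-\frac12,\frac12]$. The function $\tilde\chi(s):=\mathbf 1_{s>0}-\int_{-\infty}^s\chi$ is integrable. For $\omega\in[N,2N)$ with $N=2^j$, $j\ge1$, define
$$r(t):=\int\chi(s)\,g(t-s/N)\,\mathrm ds,\qquad G(t):=\frac\omega N\int\tilde\chi(s)\,g(t-s/N)\,\mathrm ds.$$
Then $g$, $r$ and $G$ are bounded in $H$ uniformly in $\omega$, and $\dot G=\omega(g-r)$.

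If the $b_i^t$ are constant in $t$, then $g$ has no spectrum in $[-N/2,N/2]$, so $r=0$ and $G=U^i(\omega t)b_i^t$. In general, therefore,
$$r(t)=\int\chi(s)\,u^i(\omega t-\omega s/N)\big(f_i(t-s/N)-f_i(t)\big)\,\mathrm ds,$$
and $G(t)-U^i(\omega t)b_i^t$ is given by the same formula with $(\omega/N)\tilde\chi$ in place of $\chi$. Minkowski's inequality, continuity of translations in $L^2$ and dominated convergence give
$$\|r\|_2+\big\|G-U^i(\omega\,\cdot)\,b_i^{\,\cdot}\big\|_2\to0\qquad(\omega\to\infty). \tag{A5}$$

The remaining difficulty is the amplified resonant part $Z(t):=\sqrt\omega\int_0^tr$. Let $\varepsilon(\omega)$ be the quantity in (A1) for this $Z$, with $\Gamma=c\sqrt\omega$ and $L=2j$.

**Lemma 4.** *The function $\varepsilon(\omega)$ is $\mu_2$-integrable.*

*Proof.* For $k\ne0$, let $f_{i,k,N}$ be the projection of $f_i$ onto the frequencies of modulus in $[|k|N/2,\,3|k|N]$. Only these frequencies pass the low-pass filter after modulation by $\mathrm e^{\mathrm ik\omega t}$, and the constant parts $b_i(\cdot,0)$ do not contribute to $r$. Hence
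$$r(t)=\sum_{i,k}\hat u^i_k\int\chi(s)\,\big(\mathrm e^{\mathrm ik\omega\,\cdot}f_{i,k,N}\big)(t-s/N)\,\mathrm ds.$$
Integrating over a subinterval of $5I$ gives
$$\operatorname{osc}_{5I}Z\le c\sqrt\omega\sum_{i,k}\frac1{|k|}\int|\chi(s)|\;\mathcal C\big[\mathbf 1_{5I-s/N}\,f_{i,k,N}\big](k\omega)\,\mathrm ds.$$
The functions inside $\mathcal C$ do not depend on $\omega\in[N,2N)$. We square, apply the Cauchy–Schwarz inequality with $|k|^{-1}=|k|^{-3/4}|k|^{-1/4}$, and use (1). This yields
$$\int_N^{2N}(\operatorname{osc}_{5I}Z)^2\,\frac{\mathrm d\omega}\omega\le c\sum_{i,k}|k|^{-3/2}\int|\chi(s)|\,\big\|\mathbf 1_{5I-s/N}\,f_{i,k,N}\big\|_2^2\,\mathrm ds.$$
Almost every point lies in $5(L+1)$ of the intervals $5I$, $I\in\mathcal D_L$. Thus
$$\int_N^{2N}\varepsilon(\omega)\,\frac{\mathrm d\omega}\omega\le c\,(2^{-j}+j\,e_j),\qquad e_j:=\sum_{i,k}|k|^{-3/2}\|f_{i,k,2^j}\|_2^2.$$
For fixed $k$, each frequency belongs to at most three of the ranges $[|k|2^j/2,\,3|k|2^j]$. So $\sum_je_j<\infty$ by Plancherel's theorem. Since $\log\omega\ge j\log2$ on $[N,2N)$, the lemma follows. ∎

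**Averaging.** Let $\xi$ solve (3), and put $y:=\xi-\omega^{-1/2}G(t)(\xi)$. Then $y-\xi=O(\omega^{-1/2})$ and
$$\dot y=\dot Z(t)(y)+b_0^t(\xi)-DG(t)(\xi)\,g(t)(\xi)+\sqrt\omega\,\big(r(t)(\xi)-r(t)(y)\big)+O(\omega^{-1/2}).$$
The difference involving $r$, including its factor $\sqrt\omega$, is $O(\|r(t)\|_H)$. In particular, $\dot y-\dot Z(t)(y)$ is bounded by a constant $M$.

Define
$$f(t,x):=b_0^t(x)-U^i(\omega t)\,u^j(\omega t)\,Db_i^t(x)\,b_j^t(x).$$
If $\varepsilon(\omega)\le\varepsilon_0$, then Lemma 3 on $\lceil\Delta\rceil$ intervals of length at most one, together with (A5), gives
$$\xi(t)=\xi(t_0)+\int_{t_0}^tf(s,\xi(s))\,\mathrm ds+O\big(\sqrt{\varepsilon(\omega)}\big)+o(1)$$
for $t\in[t_0,t_0+\Delta]$. Here $o(1)$ refers to $\omega\to\infty$ and is uniform in $t_0$ and in the solution.

The difference $f(t,x)-\bar b(x,d(t))$ is a finite sum of terms $\mathrm p(\omega t)\,\vartheta(x,d(t))$, where $\mathrm p$ is a dither signal and $\vartheta$ is smooth and compactly supported in $x$. Shift the integration variable by $\sigma/\omega$ and average over $\sigma\in[0,2\pi]$. Since $\mathrm p$ has mean zero, we obtain, for intervals $J$ of length at most $\Delta$,
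$$\Big|\int_J\mathrm p(\omega t)\,\vartheta(x,d(t))\,\mathrm dt\Big|\le\frac c\omega+c\sup_{|\tau|\le2\pi/\omega}\|d(\cdot+\tau)-d\|_2=o(1).$$
By Lemma 1, $|\xi-\bar\xi|\le\delta$ on $[t_0,t_0+\Delta]$ whenever $\omega$ is large and $\varepsilon(\omega)$ is small. Both thresholds are independent of $t_0$.

Let $\varepsilon_k$ be the function $\varepsilon$ obtained when $C$ is the ball of radius $k$ about the origin. Lemmas 2 and 4 then give a uniform exceptional set of finite $\mu_2$-measure. For a general $d\in L_\infty^p$, define $\varepsilon_k$ with $d\,\mathbf 1_{[-k,k]}$ in place of $d$ and argue in the same way. ∎

### A.2 Proof of Theorem 2

**The disturbance.** Let $[\omega_k,\omega_k+\ell_k]$ be the bands of $B$, in increasing order. Put $s_k:=\ell_k/\omega_k$ if $\iota=1$, and $s_k:=\ell_k/(\omega_k\log\omega_k)$ if $\iota=2$. Then $\sum_k s_k<\infty$. Choose $\Lambda_k\to\infty$ with $\Lambda_k\le\log\omega_k$ and $\sum_k\Lambda_k^4s_k<\infty$.

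After discarding finitely many bands, we have $1/\Lambda_k\le\min\{1,e\}$, and we can place disjoint closed intervals $I_k$ of length $\Lambda_k^4s_k$ in $(0,\Delta)$ in increasing order. On $I_k$, set
$$d(t):=\Lambda_k^{-1}\cos\phi_k(t),$$
where $\dot\phi_k$ increases linearly from $\omega_k-\ell_k$ to $\omega_k+\ell_k$. Put $d=0$ up to time zero and from the accumulation point of the $I_k$ onward, and interpolate linearly in the gaps. Then $d$ is continuous and $\|d\|\le e$.

Let $\omega$ lie in the $k$th band with $k$ large, and drop the index from $\Lambda_k$ and $\phi_k$. The sweep rate $\kappa:=\ddot\phi$ equals $2\omega_k/\Lambda^4$ if $\iota=1$, and $2\omega_k\log\omega_k/\Lambda^4$ if $\iota=2$. In both cases,
$$\omega/\log^4\omega\le\kappa\le2\omega\log\omega.$$
Put $\theta:=\omega t-\phi$ and $\Omega:=\dot\theta$, so that $\dot\Omega=-\kappa$. On $I_k$, the detuning $\Omega$ takes all values in $[0,\ell_k]\supset[0,\omega^{0.7}]$. Let $J_0\subset I_k$ be the interval where $0\le\Omega\le\omega^{0.7}$. Its length $\omega^{0.7}/\kappa$ tends to zero.

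Suppose that a solution $\xi$ stays in $S$ on $J_0$. Then $|\dot\xi|\le c\sqrt\omega$ there. We derive a contradiction for large $k$.

**Removing the non-resonant terms.** Expand $b_i(\cdot,\Lambda^{-1}\cos\phi)$ in a cosine series in $\phi$. The $C^2(S)$-norms of the coefficients are summable, uniformly in $\Lambda$. The coefficient of $\cos\phi$ is $\Lambda^{-1}\tilde A_i$, where $\tilde A_i\to A_i$ in $C^2(S)$ as $k\to\infty$. Thus
$$\dot\xi=b_0+\sqrt\omega\,(P+Q),\qquad P:=\frac{\cos\theta\,\tilde A_1+\sin\theta\,\tilde A_2}{2\Lambda},\qquad Q=\sum_\Theta\mathrm e^{\mathrm i\Theta}c_\Theta(\xi),$$
with $\sum_\Theta\|c_\Theta\|_{C^2(S)}\le c$. Here $\Theta$ runs over the phases $\pm\omega t+n\phi$, $n\in\mathbb Z$, other than $\pm\theta$.

For these phases, $|n\pm1|\ge(1+|n|)/3$. Hence, on $J_0$, each $\Xi\in\{\Theta,\Theta+\theta,\Theta-\theta\}$ satisfies
$$|\dot\Xi|\ge(1+|n|)\,\omega/4,\qquad|\ddot\Xi|\le(1+|n|)\,\kappa. \tag{A6}$$
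For every interval $J\subset J_0$, an integration by parts gives
$$\sqrt\omega\int_JQ\,\mathrm dt=O\big(\omega^{-1/2}+|J_0|\big)=o(1).$$
Since $\xi$ stays in $S$, it follows that
$$\Big|\sqrt\omega\int_JP\,\mathrm dt\Big|\le\operatorname{diam}S+o(1)\qquad\text{for all intervals }J\subset J_0. \tag{A7}$$

**The case $\iota=1$.** There are $\theta_*\in\{0,\pi/2\}$ and $\sigma\in(0,1)$ such that $\langle\mathbf n,P\rangle\ge\sigma/(2\Lambda)$ on $S$ whenever $k$ is large and $|\theta-\theta_*|\le\sigma$ modulo $2\pi$.

While $\Omega$ falls from $\sqrt{8\pi\kappa}\le\omega^{0.7}$ to zero, $\theta$ increases by $4\pi$. So $\theta$ crosses this arc during an interval $J\subset J_0$ of length at least $2\sigma/\sqrt{8\pi\kappa}$. Since $\omega/\kappa\ge\Lambda^4/2$,
$$\Big\langle\mathbf n,\sqrt\omega\int_JP\,\mathrm dt\Big\rangle\ge\frac{\sigma^2\Lambda}{\sqrt{16\pi}}\to\infty,$$
which contradicts (A7).

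**The case $\iota=2$.** There is $\sigma>0$ with $\langle\mathbf n,[\tilde A_1,\tilde A_2]\rangle\ge\sigma$ on $S$ for large $k$. Let $J$ be the interval where $\omega^{0.6}\le\Omega\le\omega^{0.7}$, and put
$$\tilde P:=\frac{\sin\theta\,\tilde A_1-\cos\theta\,\tilde A_2}{2\Lambda}.$$
Along the solution,
$$\frac{\mathrm d}{\mathrm dt}\frac{\tilde P}\Omega=P+\frac\kappa{\Omega^2}\tilde P+\frac1\Omega D\tilde P\,\dot\xi.$$
Since $\int_J\kappa\,\Omega^{-2}\,\mathrm dt\le\omega^{-0.6}$, we obtain
$$\sqrt\omega\int_JP\,\mathrm dt=-\int_J\frac\omega\Omega\,D\tilde P\,(P+Q)\,\mathrm dt+O(\omega^{-0.1}).$$

The field $-D\tilde P\,(P+Q)$ equals $[\tilde A_1,\tilde A_2]/(8\Lambda^2)$ plus a series of terms $\mathrm e^{\mathrm i\Xi}c_\Xi(\xi)$, where $\Xi\in\{\pm2\theta,\Theta\pm\theta\}$ and $\sum_\Xi\|c_\Xi\|_{C^1(S)}\le c$. All these phases satisfy $|\dot\Xi|\ge\Omega$ and $|\ddot\Xi|\le\kappa|\dot\Xi|/\Omega$. This is immediate for $\pm2\theta$, and follows from (A6) for the others. A second integration by parts bounds their total contribution by
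$$c\,\omega^{-0.2}+c\int_J\Big(\frac{\omega\kappa}{\Omega^3}+\frac{\omega^{3/2}}{\Omega^2}\Big)\mathrm dt\le c\Big(\omega^{-0.2}+\frac{\omega^{0.9}}\kappa\Big)=o(1).$$
Finally,
$$\int_J\frac\omega\Omega\,\mathrm dt=\frac{\omega\log\omega}{10\,\kappa}\ge\frac{\Lambda^4}{20}.$$
Therefore
$$\Big\langle\mathbf n,\sqrt\omega\int_JP\,\mathrm dt\Big\rangle\ge\frac{\sigma\Lambda^2}{160}-o(1)\to\infty,$$
which again contradicts (A7). ∎

### A.3 Proof of Proposition 1

We may assume that $\delta<1$ and $\lambda\le1$. Let $C'$ be the compact set of points of $\mathsf M$ within distance one of $C$. The estimates below are uniform as long as $\xi$ stays in $C'$.

For $z\in\mathbb R^m$, let $\Psi_z$ be the time-one flow of $z^iX_i$. By Assumption 1, this is an action of $\mathbb R^m$ that preserves each $X_i$. The pull-backs $Y_j^z:=\Psi_z^*Y_j$ satisfy $\partial_{z^k}Y_j^z=\Psi_z^*[X_k,Y_j]$.

We absorb the amplified disturbance into the change of coordinates of [18]. Put
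$$W(t):=\frac1a\int_{t_0}^tv(\omega s)\,d_{\mathrm y}(s)\,\mathrm ds,\qquad z(t):=a\,U(\omega t)+W(t),\qquad\zeta:=\Psi_{-z}(\xi).$$
By hypothesis, $W$ and $z$ are $O(\lambda)$. From (7) and a Taylor expansion of $Y_j^z$ about $z=W$,
$$\dot\zeta=\Psi_z^*b_0+\tfrac1a\,v^jY_j^z=b_0+U^iv^j[X_i,Y_j]+\tfrac1a\,v^jY_j^W+O(\lambda).$$
Here the signals are evaluated at $\omega t$ and the vector fields at $\zeta$.

Next, put $y:=\zeta-\frac1{a\omega}V^jY_j^W(\zeta)$. Since $1/(a\omega)\le a\le\lambda$, we have $y=\xi+O(\lambda)$. Using $\dot W^k=v^kd_{\mathrm y}/a$ and $a^2\omega\ge1$, we get $\dot y=f(t,\xi)+O(\lambda)$, where
$$f:=b_0+U^iv^j[X_i,Y_j]-\frac1{a^2\omega}\,V^jv^k\big(DY_j\,Y_k+d_{\mathrm y}[X_k,Y_j]\big).$$

Replace $U^iv^j$ and $V^jv^k$ by their means to obtain a field $\bar f$. Since $\overline{V^jv^k}$ is antisymmetric and $[X_j,X_k]=0$, this is the right-hand side of (8). At a fixed state, the integral of $f-\bar f$ over any subinterval of $[t_0,t_1]$ is $O(1/\omega+\mathcal R_I(\omega))=O(\lambda)$.

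Lemma 1 now gives $|\xi-\bar\xi|\le c\sqrt\lambda$ as long as $\xi\in C'$. If $c\sqrt\lambda\le\delta$, then $\xi$ cannot leave $C'$ before $t_1$. ∎

### A.4 Proof of Theorem 3 and Corollary 1

(a) By (9), the functions $\varepsilon_k(\omega):=\omega\,\mathcal R_{[-k,k]}(\omega)^2$ are $\mu_1$-integrable. Let $E$ be the set from Lemma 2. For each $k$, both $a$ and $\mathcal R_{[-k,k]}(\omega)/a$ tend to zero as $\omega\to\infty$ outside $E$. By Proposition 1, $E$ is an exceptional set.

(b) Put
$$R:=\rho+\beta(\rho,0)+\gamma(e)+\nu,\qquad R':=R+\beta(R,0)+\gamma(e),\qquad\eta_*:=\rho+e+\max_{|x|_K\le R'}|\psi(x)|.$$
In both (7) and (8), the filter state cannot leave $[-\eta_*,\eta_*]$ while the first component is within distance $R'$ of $K$. Hence solutions of (8) that start in $C_0:=\{|x|_K\le R\}\times[-\eta_*,\eta_*]$ remain in $C:=\{|x|_K\le R'\}\times[-\eta_*,\eta_*]$.

Choose $\Delta>0$ with $\beta(R,\Delta)\le\nu/2$. Let $\lambda$ be given by Proposition 1 for the set $C$, the accuracy $\nu/2$, the length $2\Delta$ and the disturbance bound $2e$. Set
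$$a_0:=\lambda,\qquad E:=\{\omega:\mathcal R_I(\omega)>\lambda\,a(\omega)\}.$$
Then (9) gives (11) with $c=c_v/\lambda^2$.

Let $\omega\notin E$ satisfy $1/\sqrt\omega\le a(\omega)\le a_0$, and put $t_j:=t_0+j\Delta$. If $t_j\in I$ and $\xi(t_j)\in C_0$, then Proposition 1 and ISS of (10) give
$$|x(t)|_K\le\beta(|x(t_j)|_K,t-t_j)+\gamma(\|d_{\mathrm u}\|)+\nu/2\qquad\forall t\in[t_j,t_{j+2}]\cap I.$$
For $j=0$, this proves (12) on $[t_0,t_2]\cap I$ and keeps $\xi$ in $C_0$ there. For $j\ge1$, it gives $|x(t)|_K\le\gamma(\|d_{\mathrm u}\|)+\nu\le R$ on $[t_{j+1},t_{j+2}]\cap I$. This again proves (12) and keeps $\xi$ in $C_0$. Induction on $j$ completes the proof of (b).

Corollary 1 follows from the same induction, with $\gamma=0$, no filter state, and the uniform version of Definition 1 in place of Proposition 1. ∎
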